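\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}

\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\cR{{\mathcal R}}
\def\cU{{\mathcal U}}
\def\cT{{\mathcal T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{\bf Optimal immunity control by targeted social distancing for heterogeneous epidemic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the homogeneous SIR model with social distancing available up to a deadline, the final size is known to be minimized by a unique policy: wait, then act at full strength until the deadline.
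We extend this result to finitely many groups with an arbitrary contact network, arbitrary bounded integrable infectivity profiles and several controls. Each control is assumed to act on one well-mixed setting, that is, on a rank-one part of the contact matrix, such as a location, the exposure of a group or a directed link.
We prove that every admissible policy is matched or beaten, in all groups at once, by a policy with one switching time per setting.
Assume further that the network is strongly connected and that the nonzero profiles and the initial infection satisfy a positivity condition. Then every Pareto efficient policy has this form, is determined by its outcome, and satisfies a scalar spectral condition. The optimal policy is unique for almost every weighting of the groups, and for every weighting when only one setting is controlled.
The rank-one assumption cannot be dropped. In a supercritical multigroup SIR model with a common recovery rate and one uniform, possibly total, lockdown, a single switch is suboptimal for some data whenever the irreducible contact matrix has rank at least two.
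Finally, with several controls, uniqueness can fail for exceptional weights and computing the optimal value is NP-hard.
\end{abstract}

\section{Introduction}

Social distancing is often decided place by place, in a population whose members differ in their contacts and in their risk of severe disease. A model that accounts for this is
\begin{subequations}\label{model}
\begin{align}
\dot S_i(t)&=-S_i(t)\sum_{k=1}^d a_{ik}u_k(t)F_k(t),\quad S_i(0)=S_{0,i}>0, &&1\leq i\leq n,\\
F_k(t)&=f_k(t)-\sum_{j=1}^n\int_0^tA_{kj}(t-s)\dot S_j(s)\,ds, &&1\leq k\leq d.
\end{align}
\end{subequations}
The population consists of $n$ \emph{groups}, which meet in $d$ \emph{settings}. The variable $S_i$ measures the susceptibles of group $i$, $F_k$ is the infectious pressure in setting $k$, and $a_{ik}\geq0$ is the exposure of group $i$ to that setting. A member of group $j$ infected $s$ time units ago contributes $A_{kj}(s)$ to $F_k$, while $f_k$ is the contribution of those infected before time $0$. Throughout the paper, the functions $A_{kj}$ and $f_k$ are nonnegative, bounded and integrable on $(0,+\infty)$. The control $u_k(t)\in[0,1]$ multiplies transmission in setting $k$.

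For $u\equiv1$, this is a Kermack--McKendrick model with static heterogeneity \cite{BCDI}. It allows for latency, asymptomatic stages and non-exponential infectious periods. The choice $A_{kj}(s)=b_{kj}e^{-\nu_js}$, $f=AI_0$ gives $F=bI$ and the multigroup SIR model
\begin{equation}\label{SIR}
\dot S=-\diag(S)\,a\diag(u)\,b\,I,\qquad \dot I=-\dot S-\diag(\nu)I,\qquad I(0)=I_0.
\end{equation}
Each control thus acts on a rank-one part of the contact matrix $B=ab$, while $B$ itself is arbitrary. With $a=\Id$ and $b=B$, the control $u_i$ shields group $i$. With $a=B$ and $b=\Id$, it reduces transmission from group $i$. One may also use one setting per directed link, or one per location visited by the groups, as in \cite{MLO}.

Herd immunity is now described by a set of immunity profiles. Let $\rho$ denote the spectral radius, and put
\[
L:=\int_0^\infty A(s)\,ds,\qquad K:=aL,\qquad \cR(S):=\rho(K\diag S).
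\]
The population has herd immunity when $\cR(S)\leq1$. A temporary intervention influences where the boundary of this set is crossed, and also how far it is overshot.

The case $n=d=1$ of \eqref{SIR} is well understood. Bliman, Duprez, Privat and Vauchelet \cite{BDPV} maximized $S_\infty=\lim_{t\to+\infty}S(t)$ over controls with values in $[\alpha,1]$ that equal $1$ after a deadline $T$. They proved that the optimal control is unique and switches once, from $1$ to $\alpha$, and they characterized the switching time by a scalar function $\psi$. Ketcheson \cite{Ket} obtained the one-switch structure in parallel. A single lockdown remains optimal when the duration \cite{BD,FIL} or the $L^1$ cost \cite{BL,BPP} of the intervention is bounded, and a bound on prevalence is added in \cite{BPSV}. All these works concern the homogeneous SIR model. Latency and multiple types of individuals are among the extensions proposed in \cite[Section 4]{BL}.

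For heterogeneous populations, the uncontrolled final size is analyzed in \cite{ABNPV,BCDI}. The benefit of targeted interventions has been explored numerically in \cite{ACWW,DKM}. Optimal time-independent lockdowns of locations are computed in \cite{MLO}, and optimal vaccination is reduced to a static problem in \cite{ADP}. We know of no earlier structure theorem for the problem of \cite{BDPV} on a general contact network.

This article provides such a theorem. On any network, one switching time per setting is enough, whatever importance is given to the different groups. Under the connectivity and positivity assumption (H) stated below, every other control is strictly worse for every group than some one-switch control. Under the same assumption, we extend the uniqueness statement of \cite{BDPV} and the function $\psi$, which becomes a spectral radius minus one. We do not treat budgets, hospital constraints, or controls that enter the contact matrix through products $u_iu_j$.

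The proof does not use the maximum principle. It starts from the integrated form of \eqref{model} and its comparison principle, which go back to Diekmann \cite{Die} and Thieme \cite{Thi} and are applied to vaccination in \cite{ADP}. As in \cite{BDPV}, the final size depends on the control only through the exposure that it averts. The additional step is to trigger each restriction by a level of cumulative pressure rather than by a date. In these variables the exposures averted in the different settings are governed by concave functions, although the original problem is not convex.

Section~\ref{sec:main} contains the statements. It describes the reachable immunity profiles (Section~\ref{sec:reach}), the optimal controls (Section~\ref{sec:opt}), the minimal time problem (Section~\ref{sec:time}) and the case of a uniform lockdown (Section~\ref{sec:unif}). The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:ex} gives an explicit example showing non-uniqueness and NP-hardness.

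\section{Main results}\label{sec:main}

Inequalities, products, exponentials and logarithms of vectors are taken componentwise. We write $y\gg z$ when $y_i>z_i$ for all $i$, and $\one=(1,\dots,1)$. Controls that agree almost everywhere are identified.

The first $r$ settings are controlled, where $1\leq r\leq d$, and the others cannot be acted upon. Accordingly, we fix $\alpha_k\in[0,1)$ for $k\leq r$ and $\alpha_k=1$ for $k>r$. For $T>0$, the admissible set is
\[
\cU_{\alpha,T}:=\{u\in L^\infty(\RR_+;\RR^d):\ \alpha\leq u\leq\one\text{ on }[0,T],\ u=\one\text{ on }(T,+\infty)\}.
\]
We denote by $S_\infty(u)$ the limit of the nonincreasing vector $S(t)$.

Consider the directed graph on groups and settings with an arrow from setting $k$ to group $i$ when $a_{ik}>0$, and from group $j$ to setting $k$ when $L_{kj}>0$. Several statements use the following assumption.
\begin{itemize}
\item[\bf(H)] The graph is strongly connected, and each $A_{kj}$ is either zero a.e.\ or positive a.e. Moreover, either all the $f_k$ are positive a.e., or one of them is positive a.e.\ and $\alpha\gg0$.
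\end{itemize}
For SIR and SEIR models on a strongly connected graph, (H) holds if $I_0\gg0$, or if $I_0\neq0$ and no lockdown is total.

\subsection{Reachable immunity profiles and the optimal control problem}\label{sec:reach}

We first describe what can be achieved with a distant deadline. Set $\varphi(t):=\int_0^tf(s)\,ds$ and $\varphi_\infty:=\int_0^\infty f(s)\,ds$.

\begin{proposition}\label{prop:reach}
Assume {\rm(H)}.
\begin{enumerate}
\item[(i)] One has $\cR(S_\infty(u))<1$ for all $T>0$ and $u\in\cU_{\alpha,T}$.
\item[(ii)] The closure of $\bigcup_{T>0}S_\infty(\cU_{\alpha,T})$ is the set of vectors $0\ll S\leq S_0$ such that $\cR(S)\leq1$ and, for some constant vector $\eta$ with $\alpha\leq\eta\leq\one$,
\begin{equation}\label{eq:eta}
\ln S_0-\ln S=a\diag(\eta)\big(\varphi_\infty+L(S_0-S)\big).
\end{equation}
For such a pair $(S,\eta)$, one has $S_\infty(\eta\mathds{1}_{[0,T]}+\one\mathds{1}_{(T,+\infty)})\to S$ as $T\to+\infty$.
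\end{enumerate}
\end{proposition}

In the homogeneous SIR model, solving \eqref{eq:eta} for $\eta$ at the herd immunity level gives the threshold $\overline\alpha$ of \cite{BDPV}.

We now fix $T$. Given weights $c\gg0$, for instance group sizes multiplied by fatality ratios, we study
\begin{equation}\tag{$\mathcal P_{\alpha,T,c}$}\label{OCP}
\boxed{\sup_{u\in\cU_{\alpha,T}}c\cdot S_\infty(u)}
\end{equation}
A control $u\in\cU_{\alpha,T}$ is called \emph{efficient} if no $u'\in\cU_{\alpha,T}$ satisfies $S_\infty(u')\geq S_\infty(u)$ and $S_\infty(u')\neq S_\infty(u)$. The solutions of \eqref{OCP} are efficient, as are the maximizers of any criterion that increases strictly with each $S_{\infty,i}$.

\subsection{Optimal targeted immunity control}\label{sec:opt}

For $\tau\in[0,T]^r$, the \emph{one-switch control} $u_\tau\in\cU_{\alpha,T}$ is defined by
\[
(u_\tau)_k=1-(1-\alpha_k)\mathds{1}_{[\tau_k,T]},\qquad k\leq r.
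\]
The corresponding trajectory is denoted by $S^\tau$.

\begin{theorem}\label{th1}
Let $T>0$.
\begin{enumerate}
\item[(i)] For every $u\in\cU_{\alpha,T}$ there is $\tau\in[0,T]^r$ with $S_\infty(u_\tau)\geq S_\infty(u)$. For every $c\gg0$, Problem~\eqref{OCP} has a one-switch solution.
\end{enumerate}
Under assumption {\rm(H)}, the following also hold.
\begin{enumerate}
\item[(ii)] If $u\in\cU_{\alpha,T}$ is not a one-switch control, then $S_\infty(u_\tau)\gg S_\infty(u)$ for some $\tau$. In particular, every efficient control is a one-switch control.
\item[(iii)] An efficient control is the only element of $\cU_{\alpha,T}$ that leads to its final state.
\item[(iv)] Problem~\eqref{OCP} has a unique solution for Lebesgue-almost every $c\gg0$. If $r=1$, there is a control $u^*$ with $S_\infty(u^*)\gg S_\infty(u)$ for all other $u\in\cU_{\alpha,T}$, so that the solution is unique and independent of $c$.
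\end{enumerate}
\end{theorem}

The case $r=1$ covers, for example, the closure of one setting within an arbitrary uncontrolled network satisfying (H). All groups then agree on the best closing date.

We turn to the switching times. For $\tau\in[0,T]^r$, let $U=\diag(u_\tau)$ and let the $d\times d$ matrix function $Z$ solve the linear Volterra equation
\begin{equation}\label{eq:Z}
Z(t)=\int_0^tA(t-s)\diag(S^\tau(s))\,a\,\big[U(s)Z(s)+\Id-U(s)\big]\,ds,\qquad t\in[0,T].
\end{equation}
Define
\[
M(\tau):=(Z_{kl}(T))_{k,l\leq r},\qquad \psi(\tau):=\rho(M(\tau))-1,
\]
\[
\Sigma:=\{\tau\in[0,T)^r:\ \psi(\tau)\leq0,\text{ with equality if }\tau\gg0\}.
\]
Let $P$ be the $n\times r$ matrix with entries $(1-\alpha_k)a_{ik}$. Under (H), Proposition~\ref{prop:reach}(i) allows us to set
\begin{equation}\label{eq:W}
W(u):=\diag(S_\infty(u))\big(\Id-K\diag S_\infty(u)\big)^{-1}P.
\end{equation}

\begin{theorem}\label{th2}
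Assume {\rm(H)}.
\begin{enumerate}
\item[(i)] For every $\lambda\in(0,+\infty)^r$, exactly one $\tau=\tau(\lambda)\in[0,T]^r$ satisfies
\begin{equation}\label{eq:KKT}
(M(\tau)^\top\lambda)_l\leq\lambda_l,\quad\text{with equality if }\tau_l>0,\qquad l=1,\dots,r.
\end{equation}
Moreover, $\Sigma=\{\tau(\lambda):\lambda\gg0\}$.
\item[(ii)] If $u_\tau$ is efficient, then $\tau\in\Sigma$. If $u_\tau$ solves \eqref{OCP}, then $\tau=\tau(\lambda)$ for $\lambda=W(u_\tau)^\top c$.
\item[(iii)] If $\tau\in\Sigma$ and $t_0:=\min_k\tau_k>0$, then $\cR(S^\tau(t_0))\geq1$.
\end{enumerate}
\end{theorem}

Thus an efficient policy restricts every controlled setting for a positive time. Unless one restriction starts at time $0$, its dates solve the scalar equation $\psi(\tau)=0$, in which the weights do not appear. Since $\tau(\lambda)$ depends only on the direction of $\lambda$, the search involves $r-1$ parameters. For $r\geq2$, we do not claim that every point of $\Sigma$ is efficient.

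\begin{remark}
Take $n=d=r=1$, $a=1$, $A(s)=\beta e^{-\nu s}$ and $f=AI_0$ with $I_0>0$. Then $Z(\tau)=0$ and $\dot Z=(\alpha\beta S-\nu)Z+(1-\alpha)\beta S$ on $(\tau,T)$, whence
\[
\psi(\tau)=(1-\alpha)\beta I(T)\int_\tau^T\frac{S(t)}{I(t)}\,dt-1.
\]
This is the function of \cite{BDPV}. The set $\Sigma$ is a single point, and we recover the existence, uniqueness and characterization of the optimal control proved there, together with the bound on the switching time.
\end{remark}

\subsection{Consequences for the minimal time problem}\label{sec:time}

One may instead prescribe a target for each group and look for the earliest deadline that meets it.

\begin{theorem}\label{th3}
Assume {\rm(H)}. Let $\widehat S\in\RR^n$ be such that the target $S_\infty(u)\geq\widehat S$ is met by an admissible control for some deadline, but not by $u\equiv\one$. Then there is a smallest such deadline $T^*>0$, and every control of $\cU_{\alpha,T^*}$ that meets the target is a one-switch control.

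Conversely, if $u$ is efficient in $\cU_{\alpha,T}$, then $T$ is the smallest deadline for the target $\widehat S=S_\infty(u)$.
\end{theorem}

\subsection{Uniform lockdowns and the rank condition}\label{sec:unif}

Suppose now that one scalar control $u$, with values in $[0,1]$ and equal to $1$ after $T$, multiplies the whole contact matrix:
\begin{equation}\label{eq:unif}
\dot S=-u\diag(S)BI,\qquad \dot I=u\diag(S)BI-\nu I.
\end{equation}

\begin{theorem}\label{th4}
Let $B$ be a nonnegative irreducible $n\times n$ matrix and let $0<\nu<\rho(B)$. Consider the maximization of $c\cdot S_\infty$ for System~\eqref{eq:unif}.
\begin{enumerate}
\item[(i)] If $B$ has rank one, then for all $S_0,I_0,c\gg0$ and $T>0$, the optimal control is unique and is a one-switch control.
\item[(ii)] If $B$ has rank at least two, then for every $c\gg0$ outside a proper linear subspace of $\RR^n$, there are $S_0,I_0\gg0$ with $S_0+I_0\leq\one$ and $\rho(B\diag S_0)>\nu$ such that no one-switch control is optimal when $T$ is large enough.
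\end{enumerate}
\end{theorem}

For \eqref{eq:unif}, the one-switch property therefore holds for all data if and only if $B$ has rank one.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary results}

We use the following facts about a nonnegative square matrix $Q$ \cite[Chapter 2]{BP}.
\begin{itemize}
\item The number $\rho(Q)$ is nondecreasing in the entries of $Q$, and is an eigenvalue with a nonnegative eigenvector.
\item If $y\gg0$ and $Qy\leq y$, then $\rho(Q)\leq1$, strictly if $Qy\ll y$. If $y\geq0$, $y\ne0$ and $Qy\geq y$, then $\rho(Q)\geq1$.
\item If $Q$ is irreducible, then $\rho(Q)$ is a simple eigenvalue with positive left and right eigenvectors, and $(\Id-Q)^{-1}$ has positive entries when $\rho(Q)<1$.
\end{itemize}

For a measurable control with values in $[0,1]^d$, set
\[
\Lambda(t):=\int_0^tF,\qquad X(t):=\int_0^tuF,\qquad x:=aX,\qquad G(x):=S_0(\one-e^{-x}),
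\]
so that $S=S_0e^{-x}$. System~\eqref{model} says that $F$ is a fixed point of the map $F\mapsto f+A*(-\dot S)$, where $*$ denotes convolution on $[0,t]$. This map sends nonnegative functions into the set defined by $0\leq F_k\leq\|f_k\|_\infty+\sum_j\|A_{kj}\|_\infty S_{0,j}$. On this set, changing $(F,u)$ into $(F',u')$ changes its value at time $t$ by at most $C(1+t)\int_0^t(|F-F'|+|u-u'|)$. Picard iteration and Gronwall's lemma therefore give a unique global solution, and $S(t)$ depends continuously on $u\in L^1(0,t)$. Integrating \eqref{model}, we obtain
\begin{equation}\label{eq:int}
\Lambda=\varphi+A*G(aX),\qquad \Lambda(\infty)=\varphi_\infty+LG(x(\infty))\leq\varphi_\infty+LS_0.
\end{equation}

Under (H), the matrix $K$ is irreducible, and neither $a$ nor $K$ has a zero row or column. Moreover,
\begin{equation}\label{eq:pos}
F\gg0\quad\text{a.e., whenever }\alpha\leq u\leq\one.
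\end{equation}
This is clear if all the $f_k$ are positive. Otherwise $\alpha\gg0$, and positivity passes from $F_l$ to $-\dot S_j$ and then to $F_k$ along each path $l\to j\to k$.

The first lemma is the classical comparison principle.

\begin{lemma}\label{le:comp}
Let $\chi:\RR_+^d\to\RR_+^d$ be nondecreasing and Lipschitz, and set $\cT_\chi Y:=\varphi+A*G(a\chi(Y))$. If $Y,Y'\geq0$ are continuous on $[0,t_1]$, with $Y\leq\cT_\chi Y$ and $Y'\geq\cT_\chi Y'$, then $Y\leq Y'$ on $[0,t_1]$.
\end{lemma}

\begin{proof}
Let $\delta=\max_k(Y_k-Y'_k)_+$. Since $Y\leq Y'+\delta\one$ and $G(a\chi(\cdot))$ is nondecreasing and Lipschitz, we have $\delta(t)\leq C\int_0^t\delta$. Hence $\delta=0$.
\end{proof}

For $u\in\cU_{\alpha,T}$ and $k\leq r$, define
\[
m_k(u):=\int_0^\infty\frac{1-u_k}{1-\alpha_k}F_k\,dt,\qquad
h_k(u):=\Lambda_k(T)-m_k(u)=\int_0^T\frac{u_k-\alpha_k}{1-\alpha_k}F_k\,dt.
\]
The quantity $(1-\alpha_k)m_k(u)$ is the exposure averted in setting $k$. For $t\geq T$ we have $X_k=\Lambda_k-(1-\alpha_k)m_k(u)$, so \eqref{eq:int} gives the final size equation
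\begin{equation}\label{eq:final}
x(\infty)=a\varphi_\infty+KG(x(\infty))-Pm(u).
\end{equation}

For $y\in\RR_+^d$ and $h\in\RR_+^r$, put
\[
\Phi_k(y,h):=\alpha_ky_k+(1-\alpha_k)\min(y_k,h_k)\quad(k\leq r),\qquad\Phi_k(y,h):=y_k\quad(k>r).
\]
Each $\Phi_k$ is nondecreasing, Lipschitz and jointly concave. For $t\leq T$ and $k\leq r$, the number $(X_k(t)-\alpha_k\Lambda_k(t))/(1-\alpha_k)=\int_0^t\frac{u_k-\alpha_k}{1-\alpha_k}F_k$ is at most $\Lambda_k(t)$ and at most $h_k(u)$. Hence every $u\in\cU_{\alpha,T}$ satisfies
\begin{equation}\label{eq:sub}
X\leq\Phi(\Lambda,h(u))\quad\text{on }[0,T].
\end{equation}

Given $h\in\RR_+^r$, we define a one-switch control $u^h$ by the following rule: $u_k$ is lowered from $1$ to $\alpha_k$ at the first time when $\Lambda_k$ reaches $h_k$, if this happens before $T$. The system is causal and at most $r$ such events occur, so the rule determines exactly one control. Let $\Lambda^h,X^h$ be the associated functions, and set
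\[
\mu(h):=\big(\Lambda_k^h(T)-h_k\big)_{k\leq r}.
\]
By construction,
\begin{equation}\label{eq:thr}
X^h=\Phi(\Lambda^h,h)\quad\text{on }[0,T],\qquad m(u^h)=\mu(h)_+.
\end{equation}

The next lemma is the main step of the paper.

\begin{lemma}\label{le:key}
\begin{enumerate}
\item[(a)] The map $h\mapsto\Lambda^h$ is Lipschitz from $\RR_+^r$ to $C^0([0,T];\RR^d)$, and each component of $\mu$ is concave.
\item[(b)] Let $u',u''\in\cU_{\alpha,T}$, $\bar h=\frac12(h(u')+h(u''))$ and $\bar m=\frac12(m(u')+m(u''))$. Then
\[
m(u^{\bar h})\geq\mu(\bar h)\geq\bar m.
\]
\item[(c)] If {\rm(H)} holds and $m(u^{\bar h})=\bar m$, then $u'=u''=u^{\bar h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Lipschitz bound follows from \eqref{eq:int}, \eqref{eq:thr} and Gronwall's lemma.

Consider two controls $u',u''\in\cU_{\alpha,T}$ and two vectors $h',h''\geq0$ such that $X'\leq\Phi(\Lambda',h')$ and $X''\leq\Phi(\Lambda'',h'')$ on $[0,T]$. A bar denotes the average of a primed and a doubly primed quantity, and a star refers to the control $u^{\bar h}$. By concavity of $\Phi$ and $G$, we have on $[0,T]$
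\[
\bar X\leq\Phi(\bar\Lambda,\bar h),\qquad
\bar\Lambda=\varphi+A*\overline{G(x)}\leq\varphi+A*G(a\bar X)\leq\cT_{\Phi(\cdot,\bar h)}\bar\Lambda.
\]
Since $\Lambda^*=\cT_{\Phi(\cdot,\bar h)}\Lambda^*$, Lemma~\ref{le:comp} yields
\begin{equation}\label{eq:order}
\bar\Lambda\leq\Lambda^*,\qquad\text{and then}\qquad\bar X\leq\Phi(\Lambda^*,\bar h)=X^*.
\end{equation}
Taking $u'=u^{h'}$ and $u''=u^{h''}$ shows that $\mu$ is midpoint concave. It is continuous, so (a) follows. Taking $h'=h(u')$ and $h''=h(u'')$, as \eqref{eq:sub} allows, gives $\mu_k(\bar h)\geq\bar\Lambda_k(T)-\bar h_k=\bar m_k$. Together with \eqref{eq:thr}, this proves (b).

To prove (c), call a setting $k$ \emph{tight} if $\Lambda_k^*(T)=\bar\Lambda_k(T)$. The assumption and (b) show that all controlled settings are tight. We have $\Lambda^*-\bar\Lambda=A*D$, where
\[
D=\big[G(x^*)-G(\bar x)\big]+\big[G(\bar x)-\overline{G(x)}\big].
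\]
Both brackets are continuous, and they are nonnegative by \eqref{eq:order} and concavity.

Let $k$ be tight and let $j\to k$. Since $A_{kj}>0$ a.e., the function $D_j$ vanishes on $[0,T]$. As $G_j$ is strictly increasing and strictly concave in $x_j$, we get $x_j'=x_j''=x_j^*$ on $[0,T]$. In particular $\sum_la_{jl}(X_l^*-\bar X_l)=0$, and each term is nonnegative. Thus $X_l^*=\bar X_l$ on $[0,T]$ for every setting $l\to j$. Such a setting is tight, because either it is controlled or $X_l=\Lambda_l$ for all three controls.

By strong connectivity, all settings are tight, and these conclusions hold for every group $j$ and every setting $l$. The three controls therefore have the same $S$ and the same $F$ on $[0,T]$, and $X^*=\bar X$. By \eqref{eq:pos}, $u^{\bar h}=\frac12(u'+u'')$ a.e. Since $u_k^{\bar h}$ takes only the extreme values of $[\alpha_k,1]$, it follows that $u'=u''=u^{\bar h}$.
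\end{proof}

We now relate $m(u)$ to the final state. Parts (a) and (b) below are variants of known properties of the uncontrolled final size; see \cite{ABNPV}.

\begin{lemma}\label{le:final}
Assume {\rm(H)}.
\begin{enumerate}
\item[(a)] For $\xi\in\RR^n$, the equation $x=\xi+KG(x)$ has at most one solution $x\geq0$ with $\cR(S_0e^{-x})\leq1$.
\item[(b)] For $u\in\cU_{\alpha,T}$, one has $\cR(S_\infty(u))<1$, and all entries of $W(u)$ are positive.
\item[(c)] For $u,u'\in\cU_{\alpha,T}$,
\begin{equation}\label{eq:subgrad}
S_\infty(u')-S_\infty(u)\geq W(u)\big(m(u')-m(u)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $x=\xi+KG(x)$ and $x'=\xi'+KG(x')$, and put $S=S_0e^{-x}$. By strict concavity, $G(x')-G(x)=S(x'-x)-\delta$, where $\delta\geq0$ vanishes only if $x=x'$. Therefore
\begin{equation}\label{eq:diff}
(\Id-K\diag S)(x-x')=\xi-\xi'+K\delta.
\end{equation}

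(a) Let $\xi=\xi'$. If $\cR(S)<1$, then \eqref{eq:diff} gives $x\geq x'$. If $\cR(S)=1$, multiplying \eqref{eq:diff} by a positive left eigenvector of $K\diag S$ gives $\delta=0$, so $x=x'$. In both cases $x\geq x'$, and we conclude by exchanging the two solutions.

(b) By \eqref{eq:pos}, the vector $y:=x(\infty)-x(T)=a\int_T^\infty F$ is positive. Counting only the infections that occur after $T$ gives $\int_T^\infty F\geq L(S(T)-S_\infty)$. Hence
\[
y\geq K\diag(S_\infty)(e^y-\one)\gg K\diag(S_\infty)\,y,
\]
and $\cR(S_\infty)<1$. The inverse in \eqref{eq:W} thus has positive entries. So does $W(u)$, because $P$ has no zero column.

(c) Let $x,x'$ be the final exposures for $u,u'$, and let $S=S_\infty(u)$. Equations \eqref{eq:final} and \eqref{eq:diff} give $x-x'\geq(\Id-K\diag S)^{-1}P(m(u')-m(u))$. It remains to note that $S_\infty(u')=Se^{x-x'}\geq S+S(x-x')$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reach}}

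Statement (i) is contained in Lemma~\ref{le:final}(b). The set described in (ii) is compact. It contains each $S_\infty(u)$, as is seen by taking $\eta_k=X_k(\infty)/\Lambda_k(\infty)$ in \eqref{eq:int}.

Conversely, let $(S,\eta)$ be as in (ii). Then $x:=\ln S_0-\ln S$ is a nonnegative solution of
\begin{equation}\label{eq:perm}
x=\xi+K_\eta G(x),\qquad\xi:=a\diag(\eta)\varphi_\infty,\quad K_\eta:=a\diag(\eta)L.
\end{equation}
All nonnegative solutions have the same support. Indeed, if all the $f_k$ are positive, the support consists of the indices of the nonzero rows of $a\diag(\eta)$. Otherwise $\eta\gg0$, so $\xi\ne0$, $K_\eta$ is irreducible and every nonnegative solution is positive.

We claim that \eqref{eq:perm} has only one nonnegative solution. Let $y,y'$ be two of them with $y'\not\geq y$, and let $\kappa\in(0,1)$ be the largest number such that $y'\geq\kappa y$. We have $G(\kappa y)\geq\kappa G(y)$, strictly on the support. Hence $y_i'\geq\xi_i+(K_\eta G(\kappa y))_i>\kappa y_i$ on the support, which contradicts the choice of $\kappa$.

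It follows that $x$ is the final exposure under the permanent control $u\equiv\eta$. Let $\widetilde\Lambda$ be the cumulative pressure for this control, and let $x_T$ be the final exposure when the control is lifted at time $T$. By \eqref{eq:final},
\[
x_T=a\varphi_\infty+KG(x_T)-a\diag(\one-\eta)\widetilde\Lambda(T).
\]
The family $(x_T)$ is bounded. Any limit point $x'$ as $T\to+\infty$ solves this equation with $\widetilde\Lambda(\infty)$ in place of $\widetilde\Lambda(T)$, and satisfies $\cR(S_0e^{-x'})\leq1$. By \eqref{eq:int} and the assumption on $S$, the same is true of $x$. Lemma~\ref{le:final}(a) gives $x_T\to x$.\qed

\subsection{Proof of Theorem~\ref{th1}}

\paragraph{Step 1: domination by a one-switch control.}
Assumption (H) is not used in this step or the next. Let $u\in\cU_{\alpha,T}$, with associated functions $\Lambda,X$, and put $h=h(u)$, $m=m(u)$. Lemma~\ref{le:key}(b) with $u'=u''=u$ gives $m(u^h)\geq m$. Define a nondecreasing Lipschitz map $\chi$ by
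\begin{equation}\label{eq:chi}
\chi_k(y)=y_k-(1-\alpha_k)\min\big((y_k-h_k)_+,m_k\big)\quad(k\leq r),\qquad\chi_k(y)=y_k\quad(k>r).
\end{equation}
We have $X^h\leq\chi(\Lambda^h)$ on $\RR_+$. On $[0,T]$, this follows from $\Phi(\cdot,h)\leq\chi$. After $T$, it follows from $X_k^h=\Lambda_k^h-(1-\alpha_k)m_k(u^h)$. Thus $\Lambda^h\leq\cT_\chi\Lambda^h$.

On the other hand, $\Lambda_k(\infty)-h_k\geq m_k$ for $k\leq r$, so $X(\infty)=\chi(\Lambda(\infty))$. By \eqref{eq:int}, the constant function $Y'=\Lambda(\infty)$ satisfies $Y'\geq\cT_\chi Y'$. Lemma~\ref{le:comp} gives $\Lambda^h\leq\Lambda(\infty)$ on $\RR_+$. Consequently $X^h\leq\chi(\Lambda(\infty))=X(\infty)$, and $S_\infty(u^h)\geq S_\infty(u)$.

\paragraph{Step 2: existence.}
The function $\tau\mapsto c\cdot S_\infty(u_\tau)=\inf_{t}c\cdot S^\tau(t)$ is an infimum of continuous functions. It is therefore upper semicontinuous and attains its maximum on $[0,T]^r$. By Step 1, a maximizer solves \eqref{OCP}. This proves (i).

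\paragraph{Step 3: strict domination.}
From now on, assume (H). If $u$ is not a one-switch control, then $u\neq u^{h(u)}$. By Lemma~\ref{le:key}(b) and (c), the vector $m(u^{h(u)})-m(u)$ is nonnegative and nonzero. Since $W(u)$ has positive entries, \eqref{eq:subgrad} gives (ii).

\paragraph{Step 4: the outcome determines an efficient control.}
Let $u$ be efficient and suppose that $S_\infty(u')=S_\infty(u)$. By \eqref{eq:final}, $Pm(u')=Pm(u)$. With $\bar h,\bar m$ attached to the pair $(u,u')$ as in Lemma~\ref{le:key}, it follows that $W(u)m(u)=W(u)\bar m$. Hence
\[
S_\infty(u^{\bar h})-S_\infty(u)\geq W(u)\big(m(u^{\bar h})-\bar m\big).
\]
The right-hand side is positive unless $m(u^{\bar h})=\bar m$. Efficiency forces this equality, and Lemma~\ref{le:key}(c) gives $u'=u$.

\paragraph{Step 5: uniqueness.}
The function $V(c):=\sup_uc\cdot S_\infty(u)$ is finite and convex on $\RR^n$, hence differentiable almost everywhere. If $u$ solves \eqref{OCP}, then $S_\infty(u)$ is a subgradient of $V$ at $c$. At a point of differentiability $c\gg0$, all solutions thus have the same final state, and they coincide by Step 4.

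Finally, let $r=1$ and let $u^*$ solve \eqref{OCP} for some $c\gg0$. By \eqref{eq:subgrad}, $u^*$ maximizes the scalar $m$. By Lemma~\ref{le:key}(b) and (c), it is the only maximizer. For $u\neq u^*$, we obtain $S_\infty(u^*)-S_\infty(u)\geq W(u)(m(u^*)-m(u))\gg0$.\qed

\begin{remark}[Different deadlines]
Suppose that each controlled setting has its own deadline $T_k$. Given an admissible $u$, define $\chi$ by \eqref{eq:chi} with $m=m(u)$ and $h_k=\Lambda_k(T_k)-m_k$. As in \eqref{eq:sub}, $X\leq\chi(\Lambda)$ on $\RR_+$, with equality at infinity. Now restrict setting $k$ at level $\alpha_k$ from the time its cumulative pressure reaches $h_k$ until it reaches $h_k+m_k$. The new trajectory satisfies $X^*=\chi(\Lambda^*)$, so Lemma~\ref{le:comp} gives $\Lambda\leq\Lambda^*\leq\Lambda(\infty)$. The restriction of setting $k$ thus ends by $T_k$, and $X^*(\infty)=X(\infty)$. Every reachable final state is therefore reached with one interval of maximal restriction per setting. This does not require (H).
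\end{remark}

\subsection{Proof of Theorem~\ref{th2}}

Picard iteration in \eqref{eq:Z} shows that $Z\geq0$ and that the $l$-th column of $Z$ vanishes on $[0,\tau_l]$, for $l\leq r$. By \eqref{eq:pos}, each $\Lambda_k$ is strictly increasing. Hence, for $\tau\in[0,T]^r$, the vector $h=h(u_\tau)=(\Lambda_k(\tau_k))_{k\leq r}$ satisfies
\begin{equation}\label{eq:tauh}
u^h=u_\tau,\qquad m(u_\tau)=\mu(h).
\end{equation}
Whenever $u^h=u_\tau$, one has $h_l>0$ if and only if $\tau_l>0$. We call $g\in\RR^r$ \emph{feasible} at $h$ if $h+\eps g\geq0$ for small $\eps>0$, and we identify $g$ with its extension by zeros to $\RR^d$. The following lemma is proved at the end of this subsection.

\begin{lemma}\label{le:der}
Assume {\rm(H)}. If $u^h=u_\tau$ and $g$ is feasible at $h$, then
\[
\mu(h+\eps g)=\mu(h)+\eps\,(M(\tau)-\Id)g+o(\eps)\qquad\text{as }\eps\to0^+.
\]
\end{lemma}

\paragraph{Step 1: existence and uniqueness for \eqref{eq:KKT}.}
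The function $J:=\lambda\cdot\mu$ is continuous and concave on $\RR_+^r$. By \eqref{eq:int}, it tends to $-\infty$ at infinity, so it has a maximizer $h$. Write $u^h=u_\tau$. Lemma~\ref{le:der}, applied to the basis vectors $e_l$ and to $-e_l$ when $h_l>0$, gives \eqref{eq:KKT}.

Conversely, let $\tau$ satisfy \eqref{eq:KKT} and let $h=h(u_\tau)$. The derivative of $J$ at $h$ is nonpositive in every feasible direction, so $h$ maximizes $J$ by concavity. For every $u\in\cU_{\alpha,T}$, Lemma~\ref{le:key}(b) and \eqref{eq:tauh} then give
\[
\lambda\cdot m(u)\leq J(h(u))\leq J(h)=\lambda\cdot m(u_\tau).
\]
Thus $u_\tau$ maximizes $\lambda\cdot m$. Since $\lambda\gg0$, Lemma~\ref{le:key}(b) and (c) show that this functional has only one maximizer. Hence $\tau=\tau(\lambda)$ is unique.

\paragraph{Step 2: identification of $\Sigma$.}
Let $\tau=\tau(\lambda)$. If $\tau_l=T$, the $l$-th column of $M(\tau)$ vanishes and \eqref{eq:KKT} gives $\lambda_l=0$, which is excluded. Next, $M(\tau)^\top\lambda\leq\lambda$ gives $\psi(\tau)\leq0$. If $\tau\gg0$, then $M(\tau)^\top\lambda=\lambda$ and $\psi(\tau)=0$. So $\tau\in\Sigma$.

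Conversely, let $\tau\in\Sigma$. We first show that $M(\tau)$ is irreducible. Put $Y=UZ+\Id-U\geq0$ and fix $l\leq r$. Then $Y_{ll}>0$ on $(\tau_l,T)$. If $Y_{pl}>0$ on this interval and $p\to j\to k$, then \eqref{eq:Z} gives $Z_{kl}>0$ on $(\tau_l,T]$. If moreover $k>r$, then $Y_{kl}=Z_{kl}$ and the argument can be repeated. Therefore $M_{kl}(\tau)>0$ whenever a path leads from $l$ to $k\leq r$ with no controlled setting in between. Strong connectivity now gives irreducibility.

If $\psi(\tau)=0$, let $\lambda$ be a positive left eigenvector of $M(\tau)$ for the eigenvalue $1$. If $\psi(\tau)<0$, then $\tau_l=0$ for some $l$, and we take $\lambda=(\Id-M(\tau)^\top)^{-1}e_l\gg0$. In both cases \eqref{eq:KKT} holds, which completes (i).

\paragraph{Step 3: efficient controls.}
Let $u_\tau$ be efficient and let $h=h(u_\tau)$. For feasible $g$, equations \eqref{eq:subgrad}, \eqref{eq:thr}, \eqref{eq:tauh} and Lemma~\ref{le:der} give
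\[
S_\infty(u^{h+\eps g})-S_\infty(u_\tau)\geq\eps\,W(u_\tau)(M(\tau)-\Id)g+o(\eps).
\]
Hence there is no feasible $g$ for which $(M(\tau)-\Id)g$ is nonnegative and nonzero. Let $v\geq0$ be an eigenvector of $M(\tau)$ for its spectral radius. If $\tau_l=T$, then $g=-e_l$ is such a direction. If $\psi(\tau)>0$, so is $g=v$. If $\psi(\tau)<0$ and $\tau\gg0$, so is $g=-v$. These three cases are excluded, and $\tau\in\Sigma$.

If $u_\tau$ solves \eqref{OCP}, then \eqref{eq:subgrad} shows that it maximizes $\lambda\cdot m$ for $\lambda=W(u_\tau)^\top c\gg0$. By Step 1, $\tau=\tau(\lambda)$.

\paragraph{Step 4: bound on the first switching time.}
Let $\tau\in\Sigma$ with $t_0>0$. Then $\psi(\tau)=0$, so $M(\tau)g=g$ for some nonzero $g\geq0$. Put $z=Zg$ and $\zeta_k=\max_{[0,T]}z_k$. Since $g_k=z_k(T)$ for $k\leq r$, we have $g\leq\zeta$, and in particular $\zeta\neq0$. The function $Uz+(\Id-U)g$ vanishes on $[0,t_0)$ and is at most $\zeta$ on $[t_0,T]$. As $S^\tau$ is nonincreasing, \eqref{eq:Z} gives $\zeta\leq L\diag(S^\tau(t_0))\,a\,\zeta$. Therefore
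\[
\cR(S^\tau(t_0))=\rho\big(L\diag(S^\tau(t_0))\,a\big)\geq1.
\]
This proves (iii), and only the lemma remains.

\begin{proof}[Proof of Lemma~\ref{le:der}]
By Lemma~\ref{le:key}(a) and \eqref{eq:thr}, the functions $z^\eps:=(\Lambda^{h+\eps g}-\Lambda^h)/\eps$ and $(X^{h+\eps g}-X^h)/\eps$ are uniformly bounded on $[0,T]$. Let $t\in(0,T)$ differ from all the $\tau_k$. Then $\Lambda_k^h(t)<h_k$ if $t<\tau_k$, and $\Lambda_k^h(t)>h_k$ if $t>\tau_k$. So $\Phi$ is affine near $(\Lambda^h(t),h)$, and for small $\eps$,
\[
\eps^{-1}\big(X^{h+\eps g}(t)-X^h(t)\big)=U(t)z^\eps(t)+(\Id-U(t))g.
\]
The Jacobian of $G$ at $aX^h(t)$ is $\diag S^\tau(t)$. Hence \eqref{eq:int} yields
\[
z^\eps=A*\Big(\diag(S^\tau)\,a\,\big[Uz^\eps+(\Id-U)g\big]+\omega^\eps\Big),
\]
where $\omega^\eps$ is uniformly bounded and tends to $0$ a.e. Subtracting \eqref{eq:Z} applied to $g$, we find
\[
|z^\eps-Zg|(t)\leq C\int_0^t|z^\eps-Zg|+C\|\omega^\eps\|_{L^1(0,T)}.
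\]
By dominated convergence and Gronwall's lemma, $z^\eps(T)\to Z(T)g$.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

Let $T_1$ be a deadline for which the target can be met. As in Step 2 of the proof of Theorem~\ref{th1}, each component of $S_\infty(u_\tau)$ is upper semicontinuous in $(\tau,T)$. The pairs with $0\leq\tau_k\leq T\leq T_1$ that meet the target thus form a compact set. By Theorem~\ref{th1}(i), this set is nonempty, and the least value $T^*$ of $T$ on it is the minimal deadline. It is positive because $T=0$ corresponds to $u\equiv\one$.

Suppose that $u\in\cU_{\alpha,T^*}$ meets the target and is not a one-switch control. By Theorem~\ref{th1}(ii), $S_\infty(u_\tau)\gg\widehat S$ for some $\tau$. Lifting all restrictions of $u_\tau$ at time $T^*-\eps$ changes $m$ by $O(\eps)$. By \eqref{eq:subgrad}, the target is still met for small $\eps$, which contradicts the minimality of $T^*$.

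Conversely, let $u$ be efficient in $\cU_{\alpha,T}$, and suppose that $S_\infty(u')\geq S_\infty(u)$ for some $u'\in\cU_{\alpha,T'}$ with $T'<T$. Since $u'\in\cU_{\alpha,T}$, efficiency and Theorem~\ref{th1}(iii) give $u'=u$. This is impossible, because $u=u_\tau$ with $\tau\in[0,T)^r$ by Theorems~\ref{th1}(ii) and \ref{th2}(ii), whereas $u'=\one$ on $(T',T)$.\qed

\subsection{Proof of Theorem~\ref{th4}}

If $B$ has rank one, it is the product of a positive column $a$ and a positive row $b$. Statement (i) is then Theorem~\ref{th1} with $d=r=1$.

For (ii), we start close to herd immunity, with infectives who mainly expose the groups of large weight. A first lockdown almost removes these infectives. Immunity is then built by a later wave, whose composition is less costly.

\paragraph{Step 1: choice of the data.}
After rescaling time and measuring $S$ and $I$ in units of $\nu/\rho(B)<1$, we may assume that $\nu=\rho(B)=1$, so that $\cR(S)=\rho(B\diag S)$. The original constraint $S_0+I_0\leq\one$ holds as soon as the rescaled $S_0+I_0$ is close to $\one$.

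Choose $v,w\gg0$ with $Bv=v$ and $B^\top w=w$, normalized so that $\pi:=wv$ satisfies $\pi\cdot\one=\pi\cdot v=1$. Since the eigenvalue $1$ is simple,
\begin{equation}\label{eq:pert}
\cR(e^y)=1+\pi\cdot y+O(|y|^2)\qquad\text{as }y\to0.
\end{equation}
The subspace $E:=\{c:\ B^\top c\in\RR B^\top\pi\}$ is proper, because $B$ has rank at least two. Let $c\gg0$ lie outside $E$, and scale it so that $c\cdot v=1$. The linear form $I\mapsto(c-\pi)\cdot BI$ is nonzero and vanishes at $v$. We can therefore fix an arbitrarily small $I_0\gg0$, with direction close to $v$, such that $q:=BI_0$ satisfies
\[
\gamma:=\frac{c\cdot q}{\pi\cdot q}\in(1,2).
\]
Take $S_0=e^\eps\one$ with $\eps>0$ small, so that $\cR(S_0)>1$. The problem is to minimize the loss $c\cdot G(x(\infty))$, where $x=\ln S_0-\ln S$. Note that $c\cdot G(x)=c\cdot x+O(\eps^2)$ when $x=O(\eps)$. All implied constants below depend only on $B$, $c$ and $I_0$.

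\paragraph{Step 2: small epidemic waves.}
We claim that if $y$ is small and $z\geq0$ satisfies
\begin{equation}\label{eq:wave}
z=B\big(e^y(\one-e^{-z})\big),\qquad\cR(e^{y-z})\leq1,
\end{equation}
then
\begin{equation}\label{eq:wavesize}
z=2(\pi\cdot y)_+\,v+O(|y|^2).
\end{equation}
Indeed, $z\leq Be^y$ is bounded, and multiplying the equation by $w$ gives
\begin{equation}\label{eq:w}
w\cdot(z-\one+e^{-z})=w\cdot\big((e^y-\one)(\one-e^{-z})\big).
\end{equation}
The left-hand side is at least a positive multiple of $|z|^2$ and the right-hand side is $O(|y||z|)$. So $z=O(|y|)$, and then $z-Bz=O(|y||z|)$. The number $s:=w\cdot z$ is comparable to $|z|$, and $\Id-B$ is invertible on $w^\perp$. Hence $z=sv+O(s|y|)$, and \eqref{eq:w} becomes
\[
s^2/2=s\,\pi\cdot y+O(s|y|^2).
\]
If $s>0$, this gives \eqref{eq:wavesize}. If $s=0$, then $z=0$, and the inequality in \eqref{eq:wave} together with \eqref{eq:pert} gives $(\pi\cdot y)_+=O(|y|^2)$. The claim follows.

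We apply it in the following situation. Let the epidemic run forever under a constant control $\eta\in(0,1]$, from positive states $(S^j,I^j)\to(S,0)$ with $\eta S=e^y$. This is the uncontrolled model \eqref{SIR} with $a=\Id$ and $b=\eta B$, which satisfies (H). By \eqref{eq:final} and Lemma~\ref{le:final}(b), its total exposure $z^j$ satisfies
\[
z^j=\eta B\big(I^j+S^j(\one-e^{-z^j})\big),\qquad\cR(\eta S^je^{-z^j})<1.
\]
Thus $(z^j)$ is bounded and each of its limit points satisfies \eqref{eq:wave}.

\paragraph{Step 3: lower bound for one-switch controls.}
Let $T_j\to+\infty$ and $\tau_j\in[0,T_j]$. Passing to a subsequence, assume that $\tau_j\to\tau\in[0,+\infty]$. The uncontrolled exposure satisfies $x^\circ(t)=tq+O(t^2)$. If $\tau>3\eps/(c\cdot q)$, the loss incurred before the switch is already at least $3\eps+O(\eps^2)$ for large $j$.

Otherwise $x^\circ(\tau)=\tau q+O(\eps^2)$, and the state at time $T_j$ tends to $(e^y,0)$ with $y=\eps\one-x^\circ(\tau)$. Put $\theta=\tau\,\pi\cdot q$. By Step 2 with $\eta=1$, every limit point of the losses equals
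\[
\gamma\theta+2(\eps-\theta)_++O(\eps^2).
\]
Since $\gamma<2$, we have $\gamma\theta+2(\eps-\theta)_+\geq\gamma\eps$. We conclude that, as $T\to+\infty$, the lower limit of the least loss of a one-switch control is at least $\gamma\eps-C\eps^2$.

\paragraph{Step 4: a better control.}
Let $\kappa=(1+\gamma)/2$ and $\eta=e^{(\kappa/2-1)\eps}\in(0,1)$. Apply $u=0$ on $[0,T_1]$ and $u=\eta$ afterwards. By Step 2 with $y=\frac12\kappa\eps\one$, we can fix $T_1$, depending on $\eps$, so that the total exposure is $z=\kappa\eps v+O(\eps^2)$. By \eqref{eq:pert},
\[
\cR(S_0e^{-z})=1-(\kappa-1)\eps+O(\eps^2)<1.
\]
Now lift the control at time $T$. We use Proposition~\ref{prop:reach}(ii) from time $T_1$, with $a=\Id$, $b=B$, $\alpha=0$ and the constant vector $\eta\one$. It shows that the final exposure tends to $z$ as $T\to+\infty$. The loss therefore tends to $\kappa\eps+O(\eps^2)$. Since $\kappa<\gamma$, this is below the bound of Step 3 when $\eps$ is small.\qed

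\section{An explicit illustration}\label{sec:ex}

We end with a family of examples showing that ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{th1}(iv). It also shows that choosing the best point of $\Sigma$ is hard, although each $\tau(\lambda)$ comes from a concave maximization. The use of independent sets follows the hardness proof for minimizing a spectral radius by node removal in \cite{VM}.

\begin{proposition}\label{prop:hard}
Let $\Gamma$ be the adjacency matrix of a connected graph with $n\geq2$ vertices and independence number $\iota$. Consider \eqref{SIR} with
\[
r=d=n,\quad a=\Id,\quad b=10n\Gamma,\quad\nu=S_0=I_0=c=\one,\quad\alpha=0,\quad T=10n,
\]
each group having total size $2$. The optimal value of \eqref{OCP} differs from $\iota$ by at most $1/10$. Consequently, computing the optimal value to within $1/3$ is NP-hard. For $n=2$, the optimal control is not unique.
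\end{proposition}

\begin{proof}
Assumption (H) holds, so $\cR(S_\infty)<1$ for every control. Restricting the matrix to an edge $\{i,j\}$ gives $10n\sqrt{S_{\infty,i}S_{\infty,j}}<1$. The vertices with $S_{\infty,i}\geq1/(10n)$ thus form an independent set, and $c\cdot S_\infty\leq\iota+1/10$.

For the lower bound, let $N$ be a maximum independent set. Take $\tau_j=0$ for $j\in N$ and $\tau_i=T$ for $i\notin N$. Every vertex has a neighbour and $I(t)\geq e^{-t}\one$. For $i\notin N$, it follows that $x_i(T/2)\geq10n(1-e^{-T/2})\geq5n$, and therefore
\[
\int_T^\infty I_i\,dt\leq S_i(T)+I_i(T)\leq S_i(T/2)+e^{-T/2}I_i(T/2)\leq3e^{-5n}.
\]
A group $j\in N$ is exposed only after $T$, and only to groups outside $N$. Hence $x_j(\infty)\leq30n^2e^{-5n}$ and
\[
c\cdot S_\infty(u_\tau)\geq\iota-30n^3e^{-5n}\geq\iota-1/10.
\]
An approximation of the optimal value to within $1/3$ thus determines $\iota$ by rounding. Computing $\iota$ is NP-hard \cite{GJ}, also for connected graphs, since $\iota$ is additive over components.

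For $n=2$, the optimal value is at least $9/10$. A unique optimal control would be invariant under the exchange of the two groups. It would give $S_{\infty,1}=S_{\infty,2}<1/20$, a contradiction.
\end{proof}

\end{document}
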